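\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{Two-Variable Representations of\\ Directed Discrete Midpoint Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integer programs built from convex functions of $x_i$ and $x_i\pm x_j$ have directed discrete midpoint convex (DDM-convex) value functions and optimal solution sets. We ask whether all DDM-convex sets and functions arise in this way. For sets the answer is yes, and it comes from a complete linear description: a set is DDM-convex if and only if it is obtained from the integer solutions of a unit two-variable-per-inequality system by deleting faces of a box containing them. For functions the answer is no, in a strong sense. For every $n\ge6$ we give an explicit DDM-convex function on $\{-1,0,1,2\}^n$ that is not a projection of any sum of sign-inverted L$^\natural$-convex functions in arbitrarily many variables and DDM-convex functions in fewer than $n$ variables.
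\end{abstract}

\section{Introduction}

For $x,y\in\ZZ^n$, let $\mu(x,y)$ be the integer vector obtained from $(x+y)/2$ by rounding each fractional component toward $x$. A function $f:\ZZ^n\to\RR\cup\{+\infty\}$ is {\em directed discrete midpoint convex (DDM-convex)} if
\begin{equation}\label{ddm}
 f(x)+f(y)\ge f(\mu(x,y))+f(\mu(y,x))\qquad(x,y\in\ZZ^n),
\end{equation}
and a subset of $\ZZ^n$ is DDM-convex if it is closed under $\mu$. The notion was proposed by Tardella and developed by Tamura and Tsurumi~\cite{TT}. It lies strictly between L$^\natural$-convexity and integral convexity.

Unlike L$^\natural$-convexity, it survives sign changes of individual variables. Thus $L(\tau_1x_1,\dots,\tau_nx_n)$ is DDM-convex whenever $L$ is L$^\natural$-convex and $\tau\in\{+1,-1\}^n$. We call such a function {\em signed L$^\natural$-convex}. The simplest sums of these are the {\em 2-separable convex functions}~\cite{Hir}
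\begin{equation}\label{twosep}
 \sum_i\xi_i(x_i)+\sum_{i\ne j}\varphi_{ij}(x_i-x_j)+\sum_{i\ne j}\psi_{ij}(x_i+x_j),
\end{equation}
where $\xi_i,\varphi_{ij},\psi_{ij}:\ZZ\to\RR\cup\{+\infty\}$ are convex. Minimizing (\ref{twosep}) includes integer linear programming under {\em unit two-variable-per-inequality (UTVPI)} constraints, that is, constraints $\pm x_i\le c$ and $\pm x_i\pm x_j\le c$ with $i\ne j$ and $c\in\ZZ$.

DDM-convexity is preserved by projection (minimization over some variables) and by taking the set of minimizers. Hence the value functions of these programs are DDM-convex, and so are the projections of their optimal solution sets. This paper asks for the converse:
\begin{quote}
Does every DDM-convex set, and every DDM-convex function, come from a 2-separable convex integer program with auxiliary variables?
\end{quote}
On $\{0,1\}^n$, where all functions are DDM-convex, the answer is yes by Rosenberg's reduction to quadratic polynomials~\cite{Ros}. Our results are as follows.
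\begin{itemize}
\item A set is DDM-convex if and only if it is defined in $\ZZ^n$ by bounds $a\le x\le b$, UTVPI constraints, and inequalities
\begin{equation}\label{face}
 \sum_{i\in I}(x_i-a_i)+\sum_{j\in J}(b_j-x_j)\ge1
\end{equation}
with $I\cap J=\emptyset$. It follows that the nonempty DDM-convex sets are exactly the projections of optimal solution sets of UTVPI integer programs (Theorem~\ref{thm:sets}).
\item Membership in the DDM-convex hull of a finite set $X$ can be decided in $O(n^2|X|)$ arithmetic operations (Corollary~\ref{cor:hull}).
\item On every finite box, the projections of 2-separable convex functions have nonempty interior among all functions. They miss some DDM-convex functions already on $\{0,1,2\}^4$ (Theorems~\ref{thm:pos} and~\ref{thm:two}).
\item The gap remains if we allow all signed L$^\natural$-convex summands together with all DDM-convex summands in a bounded number of variables (Theorem~\ref{thm:main}). In particular, DDM-convexity is not the closure of L$^\natural$-convexity under sign inversion, addition and projection.
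\end{itemize}

It is classical that L$^\natural$-convex sets are described by difference constraints~\cite{DCA}. For DDM-convex sets the closest earlier work is that of Kimura, Makino, Yamada and Yoshizumi~\cite{KMYY1,KMYY2}. They proved that the sets defined by UTVPI constraints are exactly the DDM-convex sets closed under the median operation. Theorem~\ref{thm:sets} gives a description without that additional hypothesis.

For functions, \v{Z}ivn\'y, Cohen and Jeavons~\cite{ZCJ} found a submodular function that cannot be expressed by submodular functions in two variables, and we use it in Theorem~\ref{thm:two}. The same authors found an arity hierarchy that is infinite for max-closed functions but collapses for max-closed relations~\cite{CJZ}. Kolmogorov~\cite{Kol} and Iwamasa~\cite{Iwa} gave bisubmodular functions that do not come from submodular functions in doubled variables, and we borrow the doubling of variables. In our setting the auxiliary variables can encode every function on a unit cube, so the main task is to control them (Proposition~\ref{prop:section}).

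Section~\ref{sec:pre} collects the basic tools. Section~\ref{sec:sets} treats sets, Section~\ref{sec:two} treats projections of 2-separable convex functions, and Section~\ref{sec:main} treats more general summands.

\section{Representations and tight pairs}\label{sec:pre}

We recall some results of \cite{TT} and derive a lemma on auxiliary variables. We write $e_i$ for the $i$th unit vector, $\one$ for the all-one vector, $t^+=\max\{t,0\}$ (componentwise for vectors), and $\partial_if(x)=f(x+e_i)-f(x)$. Distance means $\ell_\infty$-distance unless stated otherwise.

For $k\ge1$, let $d^k(x,y)$ have as its $i$th component the sign of $y_i-x_i$ if $|y_i-x_i|\ge k$, and $0$ otherwise.

\begin{theorem}[{\cite[Sections 2--6]{TT}}]\label{thm:TT}
The following statements hold.
\begin{enumerate}
\item[\rm(1)] Signed L$^\natural$-convex functions and 2-separable convex functions are DDM-convex. DDM-convex sets are integrally convex.
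\item[\rm(2)] DDM-convexity is preserved by translation, sign inversion, addition and projection. The minimizers of a DDM-convex function form a DDM-convex set.
\item[\rm(3)] If $f$ is DDM-convex and $d=\sum_{k\in J}d^k(x,y)$ for a set $J$ of positive integers, then $f(x)+f(y)\ge f(x+d)+f(y-d)$.
\item[\rm(4)] A function $f:\ZZ^n\to\RR$ is DDM-convex if $(\ref{ddm})$ holds for all pairs at distance two.
\end{enumerate}
\end{theorem}

Two cases of (3) will be used repeatedly. First, a DDM-convex set $S$ satisfies
\begin{equation}\label{top}
 x,y\in S,\ \ m=\|y-x\|_\infty\ge1\quad\Longrightarrow\quad x+d^m(x,y)\in S.
\end{equation}
Second, put $\pi(x,y)=y-d^1(x,y)$. This is the unique point of the box $y+[-1,1]^n$ nearest to $x$ in the Euclidean norm, and it equals $\mu(x,y)$ if $\|x-y\|_\infty\le2$. We have $\pi(x,y)+\pi(y,x)=x+y$, and every DDM-convex $f$ satisfies
\begin{equation}\label{clip}
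 f(x)+f(y)\ge f(\pi(x,y))+f(\pi(y,x)).
\end{equation}
An L$^\natural$-convex function $L$ is submodular, and its translation-submodularity~\cite{DCA} gives
\begin{equation}\label{trans}
 L(a)+L(b)\ge L(a+\chi)+L(b-\chi),\qquad\chi=(b-a-\one)^+.
\end{equation}

Let $B\subseteq\ZZ^n$ be a finite integer box and $f:B\to\RR$. We say that $F:\ZZ^N\to\RR\cup\{+\infty\}$ {\em represents} $f$ if
\[
 f(x)=\min\{F(x,z)\mid z\in\ZZ^{N-n}\}\qquad(x\in B).
\]
The number $N$ is unrestricted. For $x\in B$ we then put
\[
 W(x)=\{(x,z)\in\ZZ^N\mid F(x,z)=f(x)\}.
\]
A pair $x,y\in B$ is {\em tight} if $\|x-y\|_\infty\le2$ and (\ref{ddm}) holds with equality.

\begin{lemma}\label{lem:lift}
Let $F$ be a sum of DDM-convex functions that represents $f$, and let $w\in W(x)$ and $v\in W(y)$.
\begin{enumerate}
\item[\rm(1)] If $x,y$ is tight, then $\pi(w,v)\in W(\mu(x,y))$, and each summand of $F$ satisfies $(\ref{clip})$ for $w,v$ with equality and with finite values.
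\item[\rm(2)] If $\|x-y\|_\infty\le1$, then $\pi(w,v)$ is a point of $W(x)$ within distance one of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a tight pair,
\begin{align*}
 F(w)+F(v)&\ge F(\pi(w,v))+F(\pi(v,w))\\
 &\ge f(\mu(x,y))+f(\mu(y,x))=F(w)+F(v).
\end{align*}
Equality holds throughout, and the first inequality is the sum of the inequalities (\ref{clip}) for the summands. This proves (1). A pair at distance at most one is tight and has $\mu(x,y)=x$, which gives (2).
\end{proof}

\begin{remark}\label{rem:inf}
For the types of summands considered in this paper, replacing the minimum by an infimum represents no new functions. Let $K$ be the diameter of $B$, fix $x^0\in B$, and take $z^0$ with $F(x^0,z^0)\le f(x^0)+\varepsilon$. For every $(x,z)$ with $x\in B$, Theorem~\ref{thm:TT}~(3) with $J=\{1,\dots,K\}$ gives $z'$ with $\|z'-z^0\|_\infty\le K$ and $F(x,z')\le F(x,z)+\varepsilon$. Translate $z^0$ to the origin and restrict the summands to $B\times[-K,K]^{N-n}$. The result represents a function within $\varepsilon$ of $f$.

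Along some sequence $\varepsilon\to0$, the effective domains of the restricted summands and a choice of minimizers $z(x)$ stay the same. Once these data are fixed, the conditions on the finite values of the summands are finitely many linear inequalities. The represented functions thus form a polyhedron, which is closed and so contains $f$.
\finbox
\end{remark}

\section{DDM-convex sets}\label{sec:sets}

In this section we determine all DDM-convex sets, bounded or not.

Let $a\in(\ZZ\cup\{-\infty\})^n$ and $b\in(\ZZ\cup\{+\infty\})^n$. A {\em face inequality} of the box $[a,b]$ is an inequality (\ref{face}) in which $I$ and $J$ are disjoint and all bounds that occur are finite. Among the integer points of the box, it excludes exactly the face on which $x_i=a_i$ $(i\in I)$ and $x_j=b_j$ $(j\in J)$. The {\em bounding box} of a nonempty set is the smallest box containing it.

\begin{theorem}\label{thm:sets}
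For a nonempty set $S\subseteq\ZZ^n$, the following are equivalent.
\begin{enumerate}
\item[\rm(1)] $S$ is DDM-convex.
\item[\rm(2)] $S$ is the set of integer points of a box that satisfy finitely many UTVPI constraints and face inequalities of that box.
\item[\rm(3)] $S$ is a projection of the optimal solution set of an integer linear program with UTVPI constraints.
\item[\rm(4)] $S$ is a projection of the set of minimizers of a 2-separable convex function.
\end{enumerate}
In {\rm(2)} one may take the bounding box of $S$.
\end{theorem}

To prove the theorem we pass to a smallest projection in which a given point is missing, as in the Baker--Pixley argument for majority operations~\cite{BP}. The next lemma shows that, in dimension three or more, the missing point is a corner of the bounding box.

\begin{lemma}\label{lem:corner}
Let $n\ge3$, and let $S\subseteq\ZZ^n$ be a DDM-convex set that meets every coordinate axis and does not contain $\zero$. After suitable sign inversions, $e_1,\dots,e_n\in S$ and every point of $S$ is nonnegative.
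\end{lemma}
\begin{proof}
For each $i$ choose $c_ie_i\in S$ with $|c_i|$ smallest, and invert signs so that $c_i>0$. If $c_i>c_j$, then (\ref{top}) for $c_ie_i$ and $c_je_j$ gives $(c_i-1)e_i\in S$, a contradiction. So all $c_i$ equal some $c$. Suppose $c\ge2$. Then (\ref{top}) for $ce_2$ and $ce_3$ gives $y=(c-1)e_2+e_3\in S$, and (\ref{top}) for $ce_1$ and $y$ gives $(c-1)e_1\in S$. Hence $c=1$.

Suppose that some $x\in S$ has a negative component $x_k$, and choose such an $x$ with $\|x\|_1$ smallest. For $j\ne k$, the point $x'=\mu(x,e_j)\in S$ has $x'_k=\lfloor x_k/2\rfloor<0$. Moreover $|x'_i|\le|x_i|$ for all $i$, strictly so if $i\ne j$ and $|x_i|\ge2$. For each $i$ we can take $j\notin\{i,k\}$, so the choice of $x$ forces $\|x\|_\infty=1$. Then $x_k=-1$ and $\zero=\mu(e_k,x)\in S$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
(1)$\Rightarrow$(2): Let $[a,b]$ be the bounding box of $S$. There are finitely many face inequalities and finitely many UTVPI left-hand sides. It therefore suffices to find, for each $y\in\ZZ^n\setminus S$, an inequality of one of these kinds that holds on $S$ and fails at $y$.

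Let $H$ be a minimal set of coordinates such that $y_H$ is not in the projection $S_H$ of $S$. The set $S_H$ is DDM-convex. If $|H|=1$, it is an interval by (\ref{top}). If $|H|=2$, it is defined by UTVPI constraints, as is every integrally convex subset of $\ZZ^2$ \cite[Proposition~2.1]{MMTT}. In both cases we are done.

Let $|H|\ge3$. By the minimality of $H$, the set $S_H-y_H$ meets every axis. By Lemma~\ref{lem:corner}, $H$ splits into sets $I$ and $J$ with $y_i=a_i$ $(i\in I)$ and $y_j=b_j$ $(j\in J)$. Since $y_H\notin S_H$, inequality (\ref{face}) holds on $S$, and it fails at $y$.

(2)$\Rightarrow$(3): Keep the bounds and the UTVPI constraints. Replace each face inequality by its own block of variables $z_i\in\{0,1\}$ $(i\in I\cup J)$, subject to
\[
 z_i\le x_i-a_i\ \ (i\in I),\qquad z_j\le b_j-x_j\ \ (j\in J),\qquad z_i+z_j\le1\ \ (i\ne j).
\]
Maximize the sum of all new variables. For fixed $x$, the largest sum within a block is $1$ if $x$ satisfies the face inequality, and $0$ otherwise. As $S\ne\emptyset$, the optimal solutions project onto $S$.

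(3)$\Rightarrow$(4): A linear function plus the indicator function of a UTVPI system has the form (\ref{twosep}).

(4)$\Rightarrow$(1): This follows from Theorem~\ref{thm:TT}.
\end{proof}

The {\em DDM-convex hull} of $X\subseteq\ZZ^n$ is the smallest DDM-convex set containing $X$. Let $P(X)$ be the set of integer points satisfying all UTVPI constraints valid on $X$.

\begin{corollary}\label{cor:hull}
Let $X\ne\emptyset$ have bounding box $[a,b]$. A point $y$ lies in the DDM-convex hull of $X$ if and only if $y\in P(X)$ and some $x\in X$ satisfies $x_i=y_i$ for all $i$ with $y_i\in\{a_i,b_i\}$. For finite $X$ this can be tested in $O(n^2|X|)$ arithmetic operations.
\end{corollary}
\begin{proof}
Boxes are DDM-convex, so the hull has bounding box $[a,b]$. By Theorem~\ref{thm:sets}, the hull is defined by the UTVPI constraints and face inequalities valid on $X$. A face inequality is valid exactly when its face misses $X$. The second condition says that the smallest face containing $y$ meets $X$. There are $2n^2$ UTVPI left-hand sides, which gives the operation count.
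\end{proof}

\begin{corollary}
Let $S$ be a nonempty DDM-convex set. Then $\mu(x,y)\in S$ for all $x\in S$ and $y\in P(S)$. In particular, every point of $P(S)$ is within distance one of $S$.
\end{corollary}
\begin{proof}
The point $\mu(x,y)$ lies in the DDM-convex set $P(S)$. If $\mu(x,y)_i$ equals a bound of the bounding box, then $x_i$ equals that bound. Hence Corollary~\ref{cor:hull} applies. For the last assertion, replace $x$ by $\mu(x,y)$ repeatedly.
\end{proof}

\begin{example}
For $X=\{x\in\ZZ^3\mid x\ge\zero,\ x_1+x_2+x_3\ge c\}$ with $c\ge1$, the set $P(X)$ is the nonnegative orthant, and the origin is the only face that misses $X$. However large $c$ is, the DDM-convex hull of $X$ is the orthant without the origin.
\finbox
\end{example}

\begin{remark}
Every majority operation sends $e_1,e_2,e_3$ to $\zero$. So if $S$ is closed under one, the case $|H|\ge3$ cannot occur, and $S=P(S)$. This recovers the characterization in \cite{KMYY1,KMYY2}.
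\finbox
\end{remark}

\section{Projections of 2-separable convex functions}\label{sec:two}

We turn to functions, beginning with a sufficient condition for representability.

\begin{theorem}\label{thm:pos}
Let $B$ be a finite box. Suppose that $f:B\to\RR$ satisfies $\partial_if(x)\le\partial_if(y)$ whenever $x_i<y_i$ and both sides are defined. Then $f$ is represented by a 2-separable convex function.
\end{theorem}
\begin{proof}
Every real function on a unit cube is the minimum of a quadratic polynomial over additional $0$-$1$ variables~\cite{Ros}. On $0$-$1$ points, $cz_sz_t$ differs from $\frac{|c|}{2}(z_s\pm z_t)^2$ by a linear function, where the sign is that of $c$. So every real function on a unit cube is represented by a 2-separable convex function.

Let $B=\prod_i\{0,\dots,K_i\}$. By assumption there are numbers $c_{i0}\le\dots\le c_{iK_i}$ with $c_{ik}\le\partial_if(x)\le c_{i,k+1}$ whenever $x_i=k<K_i$. For $z_{ik}\in\{0,1\}$ put
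\[
 G(x,z)=\sum_i\Bigl(c_{i0}x_i+\sum_{k=0}^{K_i-1}(c_{i,k+1}-c_{ik})(x_i-z_{ik}-k)^+\Bigr)
\]
and $h(z)=\max_{x\in B}(f(x)-G(x,z))$. Then $G(x,z)+h(z)\ge f(x)$.

Given $y\in B$, let $z_{ik}=1$ exactly when $k<y_i$. At $x_i=k$, the difference $\partial_iG(x,z)$ equals $c_{ik}$ if $k<y_i$ and $c_{i,k+1}$ otherwise. Thus $f-G(\cdot,z)$ does not decrease when a coordinate moves toward $y$, and $G(y,z)+h(z)=f(y)$. Hence $G+h$ represents $f$. The function $G$ is 2-separable convex, and $h$ is a function on a unit cube.
\end{proof}

The hypothesis holds for all small perturbations of $\sum_ix_i^2$. So the representable functions have nonempty interior in $\RR^B$, and no dimension count separates them from the DDM-convex functions. Nevertheless, the two classes differ on boxes of side two.

\begin{theorem}\label{thm:two}
Some L$^\natural$-convex function $f:\{0,1,2\}^4\to\RR$ is not represented by any 2-separable convex function.
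\end{theorem}
\begin{proof}
By \cite{ZCJ}, some submodular $h:\{0,1\}^4\to\RR$ with $h(\zero)=0$ is not the minimum, over additional $0$-$1$ variables, of a sum of real submodular functions in at most two variables each. Let $f$ be the restriction of the Lov\'asz extension of $h$ to $\{0,1,2\}^4$, which is L$^\natural$-convex~\cite{DCA}. For $y\in\{0,1\}^4$ we have $f(y)=h(y)$ and $f(\one+y)=h(\one)+h(y)$. Hence the pair $\zero,\one+y$ is tight, with $\mu(\zero,\one+y)=y$.

Suppose that a 2-separable convex $F$ represents $f$. By Lemma~\ref{lem:lift}~(2), after translating the auxiliary variables and inverting their signs, we have $\zero\in W(\zero)$ and some $u\in W(\one)\cap\{0,1\}^N$. For each $y$ choose $v^y\in W(\one+y)$ within distance one of $u$. Then $\pi(\zero,v^y)\in W(y)$ is the characteristic vector of $\{t\mid v^y_t=2\}$. Let $T$ be the union of these sets, and let $q$ be the restriction of $F$ to the $0$-$1$ vectors supported in $T$. Minimizing $q$ over the auxiliary variables gives $h$.

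Consider a term $\psi(w_s+w_t)$ of $F$ with $s,t\in T$. Choose $y$ with $v^y_s=2$. Since $u_t=1$, the number $r=v^y_t$ lies in $\{0,1,2\}$. By Lemma~\ref{lem:lift}~(1),
\[
 \psi(0)+\psi(2+r)=\psi(1+\lfloor r/2\rfloor)+\psi(1+\lceil r/2\rceil).
\]
Both arguments on the right lie strictly between $0$ and $2+r$, so $\psi$ is affine on $\{0,1,2\}$. Every other term of $q$ is unary or of the form $\varphi(w_s-w_t)$ with $\varphi(0)$ finite. Such terms are submodular, and remain so when $+\infty$ is replaced by a large constant. This contradicts the choice of $h$.
\end{proof}

\section{Projections of more general sums}\label{sec:main}

The function in Theorem~\ref{thm:two} is L$^\natural$-convex, so one may hope that a larger supply of summands suffices. We show that it does not. Put $s(x)=x_1+\dots+x_n$ and
\[
 f_n(x)=\sum_{i=1}^n\frac{x_i(x_i-1)}{2}+(1-s(x))^++(s(x)-n+1)^+\qquad(x\in\ZZ^n).
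\]

\begin{theorem}\label{thm:main}
Let $n\ge6$. The function $f_n$ is DDM-convex. Its restriction to $\{-1,0,1,2\}^n$ is not represented by any finite sum in which each summand is signed L$^\natural$-convex or is a DDM-convex function of fewer than $n$ variables.
\end{theorem}

In any construction by sign inversion, addition and projection, the projections can be postponed to the end. With Remark~\ref{rem:inf}, the theorem therefore gives the following.

\begin{corollary}
There is no $k$ such that the L$^\natural$-convex functions and the DDM-convex functions in at most $k$ variables generate all DDM-convex functions on finite boxes by sign inversion, addition and projection.
\end{corollary}

To prove Theorem~\ref{thm:main}, we first verify its easy half.

\begin{lemma}
The function $f_n$ is DDM-convex.
\end{lemma}
\begin{proof}
We have $\partial_if_n(x)=x_i+\gamma(s(x))$, where $\gamma(s)$ is $-1$ for $s\le0$, is $0$ for $1\le s\le n-2$, and is $1$ for $s\ge n-1$. Let $d\in\{-1,0,1\}^n$ with $d_i=1$. Then $s(d)\ge2-n$, so $\gamma(s(x+d))\ge\gamma(s(x))-1$ and
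\begin{equation}\label{mono}
 \partial_if_n(x+d)\ge\partial_if_n(x).
\end{equation}
For $\|y-x\|_\infty=2$ put $d=d^1(x,y)$ and $d'=d^2(x,y)$. Then (\ref{ddm}) reads
\[
 f_n(x+d+d')-f_n(x+d)\ge f_n(x+d')-f_n(x).
\]
Add $d'$ one coordinate at a time. Each move is by $d_ie_i$, and (\ref{mono}) for $d$ or $-d$ compares the two increments. Theorem~\ref{thm:TT}~(4) completes the proof.
\end{proof}

From now on, let $n\ge6$ and let a DDM-convex function $F$ represent $f_n$ on $\{-1,0,1,2\}^n$. We have $f_n(\zero)=1$, while $f_n$ vanishes on
\[
 E=\{0,1\}^n\setminus\{\zero,\one\}.
\]
We will show that the auxiliary variables can be chosen affinely on $E$. For summands of the stated types, this choice will extend to $\zero$ with value at most $0$.

Two points of $E$ are {\em adjacent} if they differ in one coordinate. This makes $E$ a connected graph. For $k\ne l$ let $E_{kl}=\{y\in\{0,1\}^n\mid y_k=1,\ y_l=0\}$. Every edge of $E$ lies in some $E_{kl}$. A {\em half} of $E_{kl}$ is obtained by fixing a third coordinate.

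For adjacent $x,x'\in E$, the {\em partners} of the ordered pair $(x,x')$ are
\[
 p=\begin{cases}
 2e_i-e_j&\text{if }x'=x+e_i,\ j\ne i,\ x_j=0,\\
 \one-2e_i+e_j&\text{if }x'=x-e_i,\ j\ne i,\ x_j=1.
 \end{cases}
\]
In the first case $\mu(x,p)=x'$, $\mu(p,x)=e_i-e_j$, and $f_n(p)=f_n(e_i-e_j)=2$. So the pair $x,p$ is tight. Also, $p$ is within distance one of every point of $E_{ij}$. Since $f_n(\one-x)=f_n(x)$, in the second case too the pair $x,p$ is tight with $\mu(x,p)=x'$, and $p$ is within distance one of every point of $E_{ji}$.

A {\em step} from $x$ to $x'$ replaces a point $w\in W(x)$ by a point $w'\in W(x')$ nearest to $w$ in the Euclidean norm. Then $\|w'-w\|_\infty\le1$, because otherwise $\pi(w',w)\in W(x')$ would be nearer.

\begin{lemma}\label{lem:step}
Let a step from $x$ to $x'$ replace $w$ by $w'$.
\begin{enumerate}
\item[\rm(1)] If $p$ is a partner and $v\in W(p)$ is within distance one of $w'$, then $\pi(w,v)=w'$.
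\item[\rm(2)] Let $x,x'\in E_{kl}$, let $y$ lie in the half of $E_{kl}$ containing $x'$ but not $x$, and let $r\in W(y)$. If $w'_t>w_t$, then $r_t\ge w'_t$. If $w'_t<w_t$, then $r_t\le w'_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By Lemma~\ref{lem:lift}, $\pi(w,v)\in W(x')$. It is the unique point nearest to $w$ in a box that contains $w'$, so it equals $w'$.

(2) Take the partner $p$ with $j=l$ if $x'\ge x$, and with $j=k$ otherwise. It is within distance one of both $y$ and $x'$. By Lemma~\ref{lem:lift}~(2), some $\bar v\in W(p)$ is within distance one of $r$, and $v=\pi(\bar v,w')$ lies in $W(p)$. By (1), $\pi(w,v)=w'$. If $w'_t>w_t$, this forces $v_t=w'_t+1$. Hence $\bar v_t\ge w'_t+1$ and $r_t\ge w'_t$. The other case is symmetric.
\end{proof}

\begin{proposition}\label{prop:section}
There are $w^0\in\ZZ^N$ and $\delta^1,\dots,\delta^n\in\{-1,0,1\}^N$, the $\delta^i$ having pairwise disjoint supports, such that
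\[
 w(y)=w^0+\sum_{i=1}^ny_i\delta^i
\]
lies in $W(y)$ for all $y\in E$. For adjacent $x,x'\in E$, replacing $w(x)$ by $w(x')$ is a step.
\end{proposition}
\begin{proof}
Start at any point of $W(x)$ with $x\in E$, and take steps along a walk that visits all of $E$. Let $R$ be the set of points reachable from the final point by one or more further steps. It meets $W(y)$ for every $y\in E$.

\smallskip\noindent\textbf{Claim:} Fix a coordinate $t$ and an integer $c$. For $w\in R\cap W(y)$, the truth value of the condition $w_t\ge c$ is given by a function of $y$ that is constant, or is $y_i$ or $1-y_i$ for some $i$.

\smallskip\noindent(Proof) Let $U$ be the set of $y\in E$ such that the condition holds throughout $W(y)$, and $V$ the set of $y\in E$ such that it fails throughout $W(y)$. By Lemma~\ref{lem:step}~(2), a step can turn the condition from false to true only if it ends in $U$, and from true to false only if it ends in $V$. So if $U$ or $V$ is empty, the truth value is constant after the initial walk. Assume that both are nonempty. We use the following property.
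\begin{equation}\label{half}
 \text{If $U$ or $V$ meets $E_{kl}$, then it contains a half of $E_{kl}$.}
\end{equation}
Indeed, suppose that $U$ meets $E_{kl}$ without containing it. Then $E_{kl}$ has adjacent points $x\notin U$ and $x'\in U$. Some step from $x$ to $x'$ turns the condition from false to true, and Lemma~\ref{lem:step}~(2) applies. The argument for $V$ is the same.

By (\ref{half}), each of $U$ and $V$ contains a subcube with three fixed coordinates. The two subcubes are disjoint, so some coordinate is fixed in both. As $n\ge6$, some $k$ is fixed in neither, and some $l\ne k$ is fixed in at most one. After exchanging $k$ and $l$ if necessary, $E_{kl}$ meets both $U$ and $V$.

Disjoint halves are complementary. Hence, whenever $U$ and $V$ both meet a set $E_{k'l'}$, they split it along one coordinate. Let $i$ be this coordinate for $E_{kl}$. By symmetry assume that $U$ is the side $y_i=1$. If $k',l'\ne i$ and $E_{k'l'}$ meets $E_{kl}$, the two sets share an edge in direction $i$, so they are split in the same way. Changing one index at a time, we see that all $E_{k'l'}$ with $k',l'\ne i$ are split in this way. These sets cover $E\setminus\{e_i,\one-e_i\}$, so the truth value there is $y_i$.

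Every half of $E_{il}$ contains a point of $U$, so $e_i\notin V$ by (\ref{half}). All neighbors of $e_i$ lie in $U$. Hence the condition is true after every step to $e_i$. Likewise it is false after every step to $\one-e_i$. This proves the Claim.

\smallskip
By the Claim, $R\cap W(y)$ is a single point $w(y)$. For fixed $t$ the sets $\{y\in E\mid w_t(y)\ge c\}$ are nested, whereas two distinct sets of the form $\{y\in E\mid y_i=\epsilon\}$ with $\epsilon\in\{0,1\}$ never are. So $w_t(y)$ depends on at most one coordinate of $y$. Since $R$ is closed under steps, a step from $w(x)$ to $W(x')$ ends at $w(x')$. It changes each coordinate by at most one, which gives the required form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $F$ is a sum of the stated kind, and let $G$ be one of its summands. We use the affine map $w(y)$ of Proposition~\ref{prop:section} on all of $\{0,1\}^n$.

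Fix $i\ne j$. Starting from any $v\in W(2e_i-e_j)$, replace $v$ by $\pi(v,w(y))$ for each $y\in E_{ij}$ in turn. The point stays in $W(2e_i-e_j)$. Each coordinate of $w(y)$ takes at most two consecutive values, so a replacement keeps $v$ within distance one of the points already treated. The final $v$ satisfies
\begin{equation}\label{near}
 \|v-w(y)\|_\infty\le1\qquad(y\in E_{ij}).
\end{equation}
Let $x\in E$ with $x_i=x_j=0$. By Lemma~\ref{lem:step}~(1), $\pi(w(x),v)=w(x)+\delta^i$, and hence $\pi(v,w(x))=v-\delta^i$. It follows that
\begin{equation}\label{far}
 v_t=w^0_t+2\delta^i_t\qquad\text{whenever }\delta^i_t\ne0,
\end{equation}
and, by Lemma~\ref{lem:lift}~(1), that
\begin{equation}\label{slope}
 G(w(x+e_i))-G(w(x))=G(v)-G(v-\delta^i).
\end{equation}
The right-hand side does not depend on $x$. It is the same for two indices $j$ and $j'$, since $x=e_k$ with $k\notin\{i,j,j'\}$ serves for both. Call it $g_i$. As $E$ is connected, $G(w(y))$ agrees on $E$ with an affine function $g(y)=g_0+\sum_ig_iy_i$. We will show that
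\begin{equation}\label{goal}
 G(w^0)\le g_0.
\end{equation}
This suffices. The sum of the functions $g$ over all summands vanishes on $E$, hence identically, so (\ref{goal}) gives $F(w^0)\le0$. But the first $n$ components of $w^0$ are zero, so $F(w^0)\ge f_n(\zero)=1$.

\smallskip
Case 1 ($G$ has fewer than $n$ variables). The support of some $\delta^i$ contains none of these variables. Then $g_i=0$ and $G(w^0)=G(w(e_i))=g_0$.

\smallskip
Case 2 ($G$ is signed L$^\natural$-convex). Relations (\ref{near})--(\ref{goal}) are unaffected when the same sign inversions are applied to all vectors and to the variables of $G$. So we may assume that $G$ is L$^\natural$-convex on $\ZZ^N$. Put $\alpha^k=(\delta^k)^+$ and $\beta^k=(-\delta^k)^+$. For $y,y'\in\{0,1\}^n$ define
\begin{align*}
 u(y,y')&=w^0+\sum_ky_k\alpha^k-\sum_ky'_k\beta^k,\\
 M(y,y')&=G(u(y,y'))+G(u(y',y))-g(y)-g(y').
\end{align*}
The function $M$ is symmetric, and $M(y,y)=0$ for $y\in E$. We show that
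\begin{equation}\label{up}
 M(y+e_i,y')\le M(y,y')\qquad\text{if $y_i=0$ and $y'_j=0$ for some $j\ne i$.}
\end{equation}
We may assume $M(y,y')<+\infty$. For the point $v$ associated with $i$ and $j$, we have
\[
 (v-u(y,y')-\one)^+=\alpha^i,\qquad(u(y',y)-(v-\alpha^i)-\one)^+=\beta^i.
\]
On the support of $\delta^i$, both identities follow from (\ref{far}) and $y_i=0$. On the support of $\delta^j$, we have $|v_t-w^0_t|\le1$ by (\ref{near}), and $u_t(y',y)\le w^0_t\le u_t(y,y')$ because $y'_j=0$. So both left-hand sides vanish there. For any other $t$, each of $u_t(y,y')$ and $u_t(y',y)$ is a value of $w_t$ on $E_{ij}$, so they vanish by (\ref{near}). Now (\ref{trans}) gives
\begin{align*}
 G(u(y,y'))+G(v)&\ge G(u(y+e_i,y'))+G(v-\alpha^i),\\
 G(v-\alpha^i)+G(u(y',y))&\ge G(v-\delta^i)+G(u(y',y+e_i)).
\end{align*}
The first line shows that $G(v-\alpha^i)$ is finite. Adding the two lines and using $G(v)-G(v-\delta^i)=g_i$, we obtain (\ref{up}).

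The same argument applies to the map $w(\one-y)=w(\one)-\sum_ky_k\delta^k$, with the partners $\one-2e_i+e_j$. This replaces $M(y,y')$ by $M(\one-y,\one-y')$ and yields
\begin{equation}\label{down}
 M(y-e_i,y')\le M(y,y')\qquad\text{if $y_i=1$ and $y'_j=1$ for some $j\ne i$.}
\end{equation}
Suppose that $y'$ has at least two zeros and at least two ones. By (\ref{up}) and (\ref{down}), $M(\cdot,y')$ is constant, so $M(y',\zero)=M(\zero,y')=M(y',y')=0$. As $n\ge6$, this applies to $e_1+e_2$, to $e_3+e_4$, and to their sum. The function $M(\cdot,\zero)$ is submodular because $G$ is. Therefore
\[
 M(\zero,\zero)\le M(e_1+e_2,\zero)+M(e_3+e_4,\zero)-M(e_1+e_2+e_3+e_4,\zero)=0.
\]
Since $M(\zero,\zero)=2G(w^0)-2g_0$, this is (\ref{goal}).
\end{proof}

\begin{remark}
If we delete either of the last two terms of $f_n$, or double its quadratic part, the resulting function satisfies the hypothesis of Theorem~\ref{thm:pos}. It is then represented on every finite box by a 2-separable convex function.
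\finbox
\end{remark}

\begin{remark}
Section~9 of \cite{TT} defines DDM-convexity in continuous variables. We do not know whether every DDM-convex function on a finite box is represented by the restriction of such a function to the integer lattice.
\finbox
\end{remark}

\end{document}
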